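\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\QED}{\hspace*{\fill}\mbox{\rule[0pt]{0.7em}{0.7em}}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Distributed Blind Calibration in Lossy Sensor Networks without Signal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed algorithm is proposed for blind calibration of gains and offsets in a synchronous directed sensor network with a spanning tree. The network suffers i.i.d.\ outages and zero-mean i.i.d.\ measurement and communication noises with finite variances and unknown laws. These disturbances are independent of each other and of the signal. For every bounded signal whose empirical variance stays away from zero, it is proved that the corrected gains and offsets converge with probability one to an explicit weighted average of the initial ones. The mean square error, given the signal, is $O(1/t)$, and this order is optimal under Gaussian measurement noise. No stationarity, mixing or time correlation of the signal is required. For stationary ergodic signals with finite nonzero variance, the solvable cases are determined exactly: calibration is impossible if and only if the signal is i.i.d.\ Gaussian and some node is reachable from exactly one other node. An extension of the algorithm succeeds in all the other cases. Networks with reference sensors are also treated.
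\end{abstract}

\section{Introduction}

The devices in a large sensor network can seldom be calibrated one by one. In \emph{blind macro calibration} their gains and offsets are instead aligned using only the readings taken during normal operation. Existing methods exploit either a subspace model of the measured field \cite{bn} or a dense deployment, in which nearby sensors see the same signal \cite{bmep,rajan}.

For dense deployments, Stankovi\'c, Stankovi\'c and Johansson \cite{ssj} gave a fully distributed solution based on output synchronization. Under measurement noise of unknown variance, their recursion uses a delayed reading as an \emph{instrumental variable}. Their main results (Theorems 6 and 8 of \cite{ssj}) assume a bounded, weakly stationary, mixing signal $x(t)$ with
\begin{equation}\label{corr}
E\{x(t)x(t-d)\}>(E\{x(t)\})^2\quad\mbox{for a known lag } d\ge1 .
\end{equation}
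They establish convergence in the mean square sense and with probability one (w.p.1). Without reference sensors the common limit is random, and the mean square disagreement is shown to be $o(\delta(t)^\sigma)$, where $\delta(t)$ is the step size and $\sigma<1$ is sufficiently small. For white signals the noise variances have to be known. The asynchronous version \cite{async} and the survey \cite{survey} also rely on delayed instruments. To our knowledge, no later work on this problem dispenses with both signal correlation and known variances.

In this paper we propose a different algorithm for the same network, with mutually independent disturbances, and improve these results in three respects.
\begin{itemize}
\item \emph{Signal.} Stationarity, mixing and (\ref{corr}) are all removed. Any bounded sequence with nonvanishing empirical variance is admissible (Theorem~\ref{t:main}).
\item \emph{Limit and rate.} The limit is deterministic and depends only on the initial characteristics and the chosen weights. The mean square error is $O(1/t)$, with bounded transmitted power and no tuning to the graph. For the signals of \cite{ssj} this is achieved with one real number per link and time step (Theorem~\ref{t:random}). Under Gaussian measurement noise no algorithm has a better order (Theorem~\ref{t:lower}).
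\item \emph{Solvability.} For stationary ergodic signals with finite variance, we give a condition on the signal and the graph that is necessary and sufficient for calibration by any distributed algorithm (Theorem~\ref{t:iff}).
\end{itemize}
There is a price. Nodes broadcast raw readings and two auxiliary numbers in place of corrected outputs. Their memory grows without bound, although as slowly as desired. Independence of the noises of different sensors is essential.

Several ingredients come from elsewhere. A single link is an errors-in-variables model. For i.i.d.\ data, Reiers{\o}l \cite{rei} showed that Gaussianity is the obstruction to identifying its slope. Estimators exploiting non-Gaussianity appear in \cite{geary,spieg,br,bm}, and root-$n$ estimation of one slope is not claimed as new. Closest to our link estimator is that of Ben-Moshe \cite{bm}, which uses second derivatives of the log characteristic function and assumes i.i.d.\ samples with exponential moments. We use mixed differences of first derivatives, which need only finite variances and apply to deterministic signals. The use of a third sensor as an instrument is known as triple collocation \cite{stof}, and truncated means are standard for heavy tails \cite{bcl}. Averaging over noisy links is studied in \cite{km,rw,dcl}, where the coupling between nodes does not have to be estimated. Our network stage combines repeated transmissions \cite{km}, rescaled increments as in quantized consensus \cite{lfxz}, and Richardson extrapolation.

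Section 2 states the problem and the algorithm. Section 3 proves convergence and optimality of the rate. Section 4 determines when calibration is possible. Section 5 deals with reference sensors, and Section 6 gives examples. The lemmas are proved in the Appendix.

\subsection{Notation and Definitions}

We write $\iota=\sqrt{-1}$. The symbol $\|\cdot\|$ stands for the Euclidean or the induced norm, and $\|Y\|_q=(E\{|Y|^q\})^{1/q}$. The map $\sat_R$ projects each coordinate onto $[-R,R]$. In the algorithm, a ratio with zero denominator is set to zero. Point masses count as Gaussian laws. The empirical law of $x(1),\dots,x(N)$ is $\nu_N$. The set $\mathcal P_M$ of laws on $\mathbb R$ with second moment at most $M$ is compact in the weak topology.

In a digraph, $j$ is an \emph{ancestor} of $i$ if $j\ne i$ and $i$ is reachable from $j$. A digraph has a \emph{spanning tree} if some node is an ancestor of all the others. Our assumptions are labeled B, and labels starting with A refer to \cite{ssj}.

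\section{Problem Formulation and the Algorithm}

At times $t=1,2,\dots$, each of $n\ge2$ sensors reads
\begin{equation}
y_i(t)=\alpha_ix(t)+\beta_i+\eta_i(t),
\end{equation}
where $\alpha_i\ne0$ and $\beta_i$ are unknown. Sensor $i$ outputs $\hat a_i(t)y_i(t)+\hat b_i(t)$. With $\hat\theta_i=[\hat a_i\;\;\hat b_i]^T$, its corrected gain and offset are
\[
\hat\rho_i(t)=\begin{bmatrix}\hat g_i(t)\\ \hat f_i(t)\end{bmatrix}=\Omega_i\hat\theta_i(t),\qquad
\Omega_i=\begin{bmatrix}\alpha_i&0\\ \beta_i&1\end{bmatrix}.
\]
The initial parameters are $\theta_i^0=[1\;\;0]^T$, except in Section 5, and $\rho_i^0=\Omega_i\theta_i^0$. Dropping the node index denotes stacking over the nodes.

Communication follows a digraph $\mathcal G$ without loops, in which $\mathcal N_i$ is the set of in-neighbors of $i$. At each time every node broadcasts three real numbers, called components (five in Subsection 2.3). Component $q$ sent by $j\in\mathcal N_i$ reaches $i$ if $u_{ij}^{(q)}(t)=1$, in which case the noise $\xi_{ij}^{(q)}(t)$ is added to it. If $u_{ij}^{(q)}(t)=0$, node $i$ knows that the component was lost. The following assumptions hold throughout.

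\medskip
B1) Each sequence $\{\eta_i(t)\}$ and $\{\xi_{ij}^{(q)}(t)\}$ is i.i.d., with zero mean and finite variance.

B2) On each link the vectors $(u_{ij}^{(q)}(t))_q$ are i.i.d.\ in $t$, and each component arrives with positive probability.

B3) The signal, the sequences in B1) and the outage sequences of the different links are mutually independent.
\medskip

These are A5)--A7) and A9) of \cite{ssj}, with independence understood to hold across sensors and links.

Node $i$ chooses weights $\gamma_{ij}>0$, $j\in\mathcal N_i$, with sum less than one. Let $\Gamma$ have these off-diagonal entries, zero for $j\notin\mathcal N_i$, and zero row sums. Then $W=I+\Gamma$ is stochastic with a positive diagonal. Hence
\begin{equation}\label{mix}
\|W^s-\Pi\|\le C\lambda^s,\qquad s\ge0,
\end{equation}
for some matrix $\Pi$, constant $C$ and $\lambda\in(0,1)$. Our target is $\rho^*=(\Pi\otimes I_2)\rho^0$. Usually we also assume:

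\medskip
B4) $\mathcal G$ has a spanning tree.
\medskip

\noindent In that case every row of $\Pi$ equals the probability vector $\pi$ with $\pi\Gamma=0$, and
\begin{equation}\label{target}
\rho_1^*=\dots=\rho_n^*=\begin{bmatrix}\bar g\\ \bar f\end{bmatrix}=\sum_j\pi_j\begin{bmatrix}\alpha_j\\ \beta_j\end{bmatrix}.
\end{equation}
In particular $\bar g>0$ when all the gains are positive.

The algorithm works in epochs $(N,2N]$, where $N=16,32,64,\dots$

\subsection{Link Stage}

Component 1 always carries the raw reading. Fix a link from $j$ to $i$ and put
\[
U(t)=y_i(t),\quad V(t)=y_j(t)+\xi_{ij}^{(1)}(t),\quad u(t)=u_{ij}^{(1)}(t),\quad p=E\{u(t)\}.
\]
With $X=\alpha_ix+\beta_i$, $e=\eta_i$ and $e'=\eta_j+\xi_{ij}^{(1)}$, we have
\begin{equation}\label{eiv}
U=X+e,\qquad V=rX+c+e',\qquad
T_{ij}:=\Omega_i^{-1}\Omega_j=\begin{bmatrix}r&0\\ c&1\end{bmatrix},
\end{equation}
where $r=\alpha_j/\alpha_i$ and $c=\beta_j-r\beta_i$. For rational $\omega,\omega'$ define a \emph{quadruple of the first kind},
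\begin{equation}\label{first}
(F_1,F_2,F_3,F_4)=(AB,\,A,\,1,\,B),\qquad A(t)=e^{\iota\omega U(t)},\quad B(t)=e^{\iota\omega'V(t)}.
\end{equation}
List all such quadruples as $l=1,2,\dots$, and fix any integers $0=t_0<t_1<t_2<\cdots$. Entry $l$ is used after time $t_l$. At time $N$ let
\[
\av{F}_l=\frac1N\sum_{t_l<t\le N}u(t)F(t),\qquad Y^\circ(t)=\sat_{\sqrt t}Y(t).
\]
Using the $l$-th quadruple, node $i$ computes for $Y=U$ and $Y=V$
\begin{equation}\label{S}
S_l(Y)=\sum_{h=1}^4(-1)^{h+1}\av{Y^\circ F_h}_l\prod_{h'\ne h}\av{F_{h'}}_l .
\end{equation}
The vector $S(Y)=(2^{-l}S_l(Y))_{l\ge1}$ has finitely many nonzero entries. The estimate $\hat T_{ij}$ is obtained from $T_{ij}$ by substituting
\begin{equation}\label{rhat}
\hat r=\frac{\operatorname{Re}\{S(U)^HS(V)\}}{\|S(U)\|^2},\qquad
\hat c=\frac{\av{V^\circ}_0-\hat r\av{U^\circ}_0}{\av1_0},
\end{equation}
where $H$ denotes the conjugate transpose. Each active entry needs twelve running sums, and no past data are stored.

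\subsection{Network Stage}

Let $m=\lfloor N^{1/16}\rfloor$. The epoch $(N,2N]$ contains consecutive rounds $s=1,\dots,2m$ of lengths $L_s=\lfloor N/(2s^2)\rfloor$. They fit into the epoch, and $L_s\ge N/(4s^2)$. In the remaining time, components 2 and 3 carry zeros.

Every epoch starts from $\psi_i(0)=\theta_i^0$. Throughout round $s$, node $j$ sends $\sat_N(s^4\psi_j(s-1))$ in components 2 and 3. Node $i$ averages the copies it receives, separately in each component, and divides by $s^4$. Calling the result $\psi_{ij}(s-1)$, it sets
\begin{equation}\label{rec}
\psi_i(s)=\psi_i(s-1)+\sum_{j\in\mathcal N_i}\gamma_{ij}\big[\hat T_{ij}\psi_{ij}(s-1)-\psi_i(s-1)\big]-1_{\{s=1\}}\theta_i^0 .
\end{equation}
The parameters used in the next epoch are
\begin{equation}\label{out}
\hat\theta_i(t)=\sat_{\sqrt N}\Big(\theta_i^0+\sum_{s=1}^m\psi_i(s)-\sum_{s=m+1}^{2m}\psi_i(s)\Big),\qquad 2N<t\le4N .
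\end{equation}
For $t\le32$ we put $\hat\theta_i(t)=\theta_i^0$.

For $s\ge1$ the vectors $\psi_i(s)$ are the increments of a consensus iteration. They decay geometrically, so they can be amplified at bounded power. Errors in $\hat T_{ij}$ and in the received values make the iteration drift linearly in $s$. The subtraction in (\ref{out}) cancels this drift.

\subsection{Extended Algorithm}

Gaussian signals require further instruments. In components 4 and 5, node $j$ forwards at time $t+1$ the raw readings received at time $t$ from two fixed in-neighbors, or from all of them if it has fewer than two. Lost values are replaced by zero. Each node knows whether a forwarded reading is its own.

For the link from $j$ to $i$, define a \emph{third reading} $Z_0(t)$ as follows. If $i$ has an in-neighbor $k\ne j$, take the reading $y_k(t)$ as received from one such $k$. Otherwise, if $j$ has an in-neighbor other than $i$, then it forwards the reading of some $k\ne i$, and we take this reading as received by $i$. In the remaining case $j$ is the only ancestor of $i$, and we put $Z_0=0$. For $d\ge0$ and rational $\omega,\omega_0,\dots,\omega_d$, a \emph{quadruple of the second kind} is
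\begin{equation}\label{second}
(AB',\,A,\,1,\,1),\qquad B'(t)=\exp\iota\Big(\omega_0Z_0(t)+\sum_{q=1}^d\omega_qU(t-q)\Big).
\end{equation}
The extended algorithm uses a single list of all quadruples of both kinds, ordered so that entry $l$ has $d\le l$. Nothing else changes.

\section{Convergence Analysis: Non-Gaussian Signals}

The results of this section apply to both versions of the algorithm. Unless stated otherwise, the signal is a fixed sequence. Random signals are covered by conditioning, in view of B3).

\subsection{Basic Estimates}

The first lemma shows that (\ref{first}) yields an instrumental variable built from the current readings alone.

\begin{lemma}\label{l:iv}
Let $(X,Z)$, $e$ and $e'$ be independent, with $X,e,e'$ square integrable and $E\{e\}=E\{e'\}=0$. Let $U,V$ be as in (\ref{eiv}), with $r\ne0$. For a quadruple of either kind, in which $B'$ is a function of $Z$, put
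\[
\zeta=\sum_{h=1}^4(-1)^{h+1}F_h\prod_{h'\ne h}E\{F_{h'}\}.
\]
(a) $E\{U\zeta\}=E\{X\zeta\}$ and $E\{V\zeta\}=rE\{U\zeta\}$.

\noindent(b) If $X$ is not Gaussian, then $E\{U\zeta\}\ne0$ for some quadruple of the first kind.
\end{lemma}

Define $\bar S_l(Y)$ and $\bar S(Y)$ by replacing $\av{Y^\circ F_h}_l$ with $E\{\av{YF_h}_l\}$ and $\av{F_h}_l$ with $E\{\av{F_h}_l\}$ in (\ref{S}). For a given $N$ we consider two conditions:
\begin{align}
&\frac1t\sum_{\tau\le t}x(\tau)^2\le M\quad\mbox{for all }t\le N,\label{M}\\
&\|\bar S(U)\|\ge\kappa>0\quad\mbox{on every link}.\label{kappa}
\end{align}
Below, constants $C$ and thresholds for ``large $N$'' may depend on the network, the noise and outage laws, the list, the times $t_l$, and on $M$ and $\kappa$. They do not otherwise depend on $N$ or on the signal. All of them, and $\kappa$ in the next lemma, can be chosen uniformly for $(\alpha_i,\beta_i)$ in compact subsets of $\{\alpha_i\ne0\}$.

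\begin{lemma}\label{l:compact}
Let $\mathcal K\subset\mathcal P_M$ be compact and contain no Gaussian law. There exist $\kappa>0$ and $N_0$ such that (\ref{kappa}) holds whenever $N\ge N_0$, (\ref{M}) holds and $\nu_N\in\mathcal K$.
\end{lemma}

\begin{lemma}\label{l:link}
Assume (\ref{M}) and (\ref{kappa}). There is a random variable $\Delta\ge0$, determined by the data of the link stage, with $\|\Delta\|_8\le CN^{-1/2}$ and the following property. For large $N$, on the event $\{\Delta\le N^{-1/4}\}$, every link satisfies $\|\hat T_{ij}-T_{ij}\|\le C\Delta$.
\end{lemma}

The last lemma is deterministic. Its point is that the error is not multiplied by the number of rounds. Put $\mathbf W=W\otimes I_2$.

\begin{lemma}\label{l:net}
For a matrix $\tilde W$ and vectors $\varepsilon(s)$, let $D(0)=\rho^0$ and
\begin{equation}\label{D}
D(s)=(\mathbf W+\tilde W)D(s-1)+\varepsilon(s)-1_{\{s=1\}}\rho^0,\qquad 1\le s\le2m .
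\end{equation}
Put $Q=\|\tilde W\|+\sum_{s=1}^{2m}s\|\varepsilon(s)\|$. There exist $\epsilon_0>0$ and $C$, depending only on $W$ and a bound on $\|\rho^0\|$, such that $m^2\|\tilde W\|\le\epsilon_0$ implies $\|D(s)\|\le C(\lambda^s+Q)$ for $0\le s\le2m$, and
\[
\Big\|\rho^0+\sum_{s=1}^mD(s)-\sum_{s=m+1}^{2m}D(s)-\rho^*\Big\|\le C(\lambda^m+Q).
\]
\end{lemma}

These lemmas give a bound for one epoch on an arbitrary digraph.

\begin{theorem}\label{t:epoch}
Let B1)--B3), (\ref{M}) and (\ref{kappa}) hold. Then $E\{\|\hat\rho(t)-\rho^*\|^2\}\le C/N$ for $2N<t\le4N$. The numbers sent in components 2 and 3 during $(N,2N]$ have second moments at most $C$.
\end{theorem}
{\bf Proof:} For bounded $N$ both claims follow from the saturations, so let $N$ be large. Let $p_0$ be the smallest arrival probability in B2). Let $G$ be the event that $\Delta\le N^{-1/4}$ and that, on every link and in every round $s$, at least $p_0L_s/2$ copies of each of components 2 and 3 arrive. Since $L_s\ge N^{7/8}/16$, Markov's and Hoeffding's inequalities give
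\[
P(G^c)\le N^2E\{\Delta^8\}+Cm\exp(-p_0^2N^{7/8}/32)\le CN^{-2}.
\]

Consider first the recursion in which the messages are not saturated. On $G$, the vectors $D_i(s)=\Omega_i\psi_i(s)$ satisfy (\ref{D}) with the blocks
\[
\tilde W_{ij}=\gamma_{ij}\Omega_i(\hat T_{ij}-T_{ij})\Omega_j^{-1},\qquad
\varepsilon_i(s)=s^{-4}\sum_{j\in\mathcal N_i}\gamma_{ij}\Omega_i\hat T_{ij}\bar\xi_{ij}(s).
\]
Here $\tilde W_{ij}=0$ for $j\notin\mathcal N_i$, and $\bar\xi_{ij}(s)$ is the average noise in the copies received in round $s$. By Lemma~\ref{l:link}, on $G$ the matrices $\hat T_{ij}$ are bounded and $\|\tilde W\|\le C\Delta$. Hence $m^2\|\tilde W\|\le CN^{-1/8}$, and Lemma~\ref{l:net} applies.

The noises in components 2 and 3 are independent of the outages and of the data of the link stage, which together determine $G$. Conditioning on these variables gives
\[
E\{\|\varepsilon(s)\|^21_G\}\le Cs^{-8}/L_s\le Cs^{-6}/N .
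\]
By Minkowski's inequality,
\begin{equation}\label{Q}
\|Q1_G\|_2\le C\|\Delta\|_2+CN^{-1/2}\sum_{s\ge1}s^{-2}\le CN^{-1/2}.
\end{equation}
Let $J=\max_{j,s}s^4\|\psi_j(s-1)\|$ be the size of the largest unsaturated message. Lemma~\ref{l:net} gives $J\le C(1+m^4Q)$ on $G$, so $\|J1_G\|_2\le C$ by (\ref{Q}). Therefore $G'=G\cap\{J\le N\}$ satisfies $P(G'^c)\le CN^{-2}$. On $G'$, induction on $s$ shows that the actual recursion coincides with the unsaturated one.

For large $N$, the saturation in (\ref{out}) is a projection onto a box containing $\Omega_i^{-1}\rho_i^*$, so it does not increase the distance to that point. Thus $\|\hat\rho(t)-\rho^*\|\le C(\lambda^m+Q)$ on $G'$, while $\|\hat\rho(t)-\rho^*\|^2\le CN$ always. Consequently,
\[
E\{\|\hat\rho(t)-\rho^*\|^2\}\le C\lambda^{2m}+CE\{Q^21_G\}+CN\,P(G'^c)\le C/N .
\]
Finally, each transmitted number has second moment at most $E\{J^21_G\}+N^2P(G'^c)\le C$. \QED

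\subsection{Main Results}

We now introduce the excitation condition.

\medskip
B5) $\sup_N\frac1N\sum_{t\le N}x(t)^2<\infty$, and no weak limit point of $\{\nu_N\}$ is Gaussian.
\medskip

\noindent The only Gaussian laws with bounded support are point masses. Hence a \emph{bounded} signal satisfies B5) if and only if
\begin{equation}\label{pe}
\liminf_{N\to\infty}\var(\nu_N)>0 .
\end{equation}

\begin{theorem}\label{t:main}
Let B1)--B3) and B5) hold. In particular, the signal may be any bounded sequence satisfying (\ref{pe}). Then:
\begin{itemize}
\item[(i)] $E\{\|\hat\rho(t)-\rho^*\|^2\}=O(1/t)$;
\item[(ii)] $\|\hat\rho(t)-\rho^*\|=o(t^{-1/2}\log t)$ w.p.1;
\item[(iii)] the numbers sent in components 2 and 3 have uniformly bounded second moments.
\end{itemize}
Under B4), all the sensors have the common limit (\ref{target}).
\end{theorem}
{\bf Proof:} By B5), condition (\ref{M}) holds for all $N$ with one $M$, and the signal is not constant. Choose $N'$ such that $x(1),\dots,x(N')$ are not all equal, and let $\mathcal K$ be the closure of $\{\nu_N:N\ge N'\}$. Each element of $\mathcal K$ is a limit point of $\{\nu_N\}$ or a nondegenerate law with finite support, so none is Gaussian. By Lemma~\ref{l:compact}, condition (\ref{kappa}) holds for all large $N$ with one $\kappa$. Theorem~\ref{t:epoch} now gives (i) and (iii), the finitely many earlier epochs being controlled by the saturations.

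Let $\delta_k$ be the value of $\|\hat\rho(t)-\rho^*\|$ for $2^k<t\le2^{k+1}$. By (i), $\sum_kk^{-2}2^kE\{\delta_k^2\}<\infty$. Hence $k^{-2}2^k\delta_k^2\to0$ w.p.1, which is (ii). \QED

\medskip
For comparison with \cite{ssj}, we also average over the signal and reduce the communication to one number per time step. Let $\mathcal F_t$ be generated by $x(1),\dots,x(t)$.

\medskip
B5') There are constants $K$, $v>0$ and $\tau\ge1$ such that, w.p.1, $|x(t)|\le K$ for all $t$ and $\var\{x(t)\mid\mathcal F_{t-\tau}\}\ge v$ for all $t>\tau$.
\medskip

\noindent Under the boundedness and mixing assumption A2') of \cite{ssj}, this conditional variance converges uniformly to $\var\{x(t)\}$ as $\tau\to\infty$. Thus A2') and $\var\{x(t)\}>0$ imply B5'). Since (\ref{corr}) forces a positive variance, every signal allowed in Theorems 6 and 8 of \cite{ssj} satisfies B5').

\begin{theorem}\label{t:random}
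Under B1)--B3) and B5'), conclusions (i)--(iii) hold with expectations taken over the signal as well. They remain true for the basic algorithm run on the samples $y_i(3t)$, with its three components sent at times $3t$, $3t+1$, $3t+2$ over a scalar channel with i.i.d.\ outages and noise.
\end{theorem}
{\bf Proof:} For $q=1,2$ put
\[
R_q=\frac1N\sum_{\tau<t\le N}\big(x(t)^q-E\{x(t)^q\mid\mathcal F_{t-\tau}\}\big).
\]
Simultaneously for all $b\in[-K,K]$, B5') gives
\[
\frac1N\sum_{t\le N}(x(t)-b)^2\ge(1-\tau/N)v-|R_2|-2K|R_1| .
\]
Along each residue class modulo $\tau$, the terms of $R_q$ are bounded martingale differences. Taking $b$ to be the empirical mean and applying Azuma's inequality, we obtain $P\{\var(\nu_N)<v/2\}\le Ce^{-N/C}$.

The laws on $[-K,K]$ with variance at least $v/2$ form a compact set $\mathcal K$ with no Gaussian element. On $\{\nu_N\in\mathcal K\}$ we apply Lemma~\ref{l:compact} and Theorem~\ref{t:epoch} conditionally on the signal, with constants that do not depend on its path. On the complement, the squared error is at most $CN$ and the squared messages are at most $N^2$. This proves (i) and (iii), and (ii) follows as before.

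The sequence $x(3t)$ again satisfies B5'), because reducing the conditioning $\sigma$-algebra preserves a constant lower bound on the conditional variance. The three interleaved channels satisfy B1)--B3). This proves the last assertion. \QED

\medskip
\textbf{Remark 1} For the basic algorithm, Theorems~\ref{t:main} and \ref{t:random} also hold when each $\{\eta_i(t)\}$ is strictly stationary and finitely dependent, with unknown range. Independence of these noises in time is used only in the proof of Lemma~\ref{l:link}, where it suffices to take more residue classes. Delayed instruments are generally biased by such noise.

\subsection{Convergence Rate}

The order $1/t$ cannot be improved, even by a fusion center that knows the signal. We measure disagreement relative to the gain, since $\hat a_i\equiv0$ would otherwise be a solution.

\begin{theorem}\label{t:lower}
Let B1)--B3) hold, let the signal satisfy (\ref{M}) up to time $t$, and let $\eta_1$ be Gaussian with variance $\sigma^2>0$. Put $\epsilon=t^{-1/2}\min\{1,\sigma/(|\alpha_1|\sqrt M)\}$. Consider two networks that differ only in the first gain, which is $\alpha_1$ in one and $(1+\epsilon)\alpha_1$ in the other. For any estimates based on all the data up to time $t$, at least one of the networks has
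\[
P\{|\hat g_1(t)-\hat g_2(t)|\ge\epsilon|\hat g_2(t)|/4\}\ge1/4 .
\]
In that network, $\sum_{i=1}^2E\{(\hat g_i(t)-g)^2\}\ge g^2\epsilon^2/400$ for every number $g$.
\end{theorem}
{\bf Proof:} The Kullback--Leibler divergence between the two laws of the data is at most $\epsilon^2\alpha_1^2Mt/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Put $R=\alpha_1\hat a_1/(\alpha_2\hat a_2)$. The inequality $|\hat g_1-\hat g_2|<\epsilon|\hat g_2|/4$ means $|R-1|<\epsilon/4$ in the first network and $|(1+\epsilon)R-1|<\epsilon/4$ in the second. These events are disjoint, because $(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. Their respective probabilities therefore sum to at most $3/2$, which proves the first claim. The second follows because $|\hat g_i-g|<\epsilon|g|/10$ for $i=1,2$ implies $|\hat g_1-\hat g_2|<\epsilon|\hat g_2|/4$. \QED

\medskip
The bound in Theorem~\ref{t:main}(i) is locally uniform in the gains. Hence, under Gaussian measurement noise and for $\bar g\ne0$, it has the optimal order in the local minimax sense.

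\section{Convergence Analysis: Stationary Signals and Solvability}

We now allow Gaussian signals and ask when calibration is possible at all. A \emph{distributed algorithm} is any rule by which $\hat\theta_i(t)$ is a function of the readings of $i$ and its ancestors up to time $t$, of the channel variables, and of independent random choices. The rule may depend on $\mathcal G$ and on the law of the signal. It may not depend on the sensor parameters or on the laws of the measurement noises. We say that it \emph{calibrates} the network if
\[
P\{|\hat g_i(t)-\hat g_j(t)|<\epsilon|\hat g_j(t)|\}\to1\qquad\mbox{for all }\epsilon>0\mbox{ and }i\ne j,
\]
for all positive gains, all offsets and all measurement noise laws allowed by B1). This requirement is deliberately weak, as it involves neither the offsets nor a rate.

\begin{theorem}\label{t:iff}
Let B1)--B4) hold, and let $\{x(t)\}$ be strictly stationary and ergodic with finite variance. The following statements are equivalent.
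\begin{itemize}
\item[(a)] Some distributed algorithm calibrates the network.
\item[(b)] $\var\{x(t)\}>0$, and either $\{x(t)\}$ is not an i.i.d.\ Gaussian sequence or no node has exactly one ancestor.
\item[(c)] For all nonzero gains, all offsets and all noise laws allowed by B1), the extended algorithm satisfies, w.p.1,
\[
E\{\|\hat\rho(t)-\rho^*\|^2\mid x\}=O(1/t),\qquad \|\hat\rho(t)-\rho^*\|=o(t^{-1/2}\log t).
\]
The first constant may depend on the signal path.
\end{itemize}
\end{theorem}
{\bf Proof:} Statement (c) implies (a), because $\bar g>0$ for positive gains.

\emph{(a) implies (b).} If $x(t)\equiv\bar x$, replacing $(\alpha_1,\beta_1)$ by $(2\alpha_1,\beta_1-\alpha_1\bar x)$ leaves all the data unchanged and doubles $\hat g_1/\hat g_2$. So (a) fails.

Next let the signal be i.i.d.\ Gaussian with mean $\bar x$ and variance $v>0$, and let $j$ be the only ancestor of $i$. Then $j$ has no ancestor other than, possibly, $i$. Thus $y_i$ and $y_j$ are the only readings that influence $(\hat a_i,\hat a_j)$. Take Gaussian measurement noises, offsets $\beta_i=-\alpha_i\bar x$ and $\beta_j=-\alpha_j\bar x$, and compare
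\[
(\alpha_i,\alpha_j,\var\eta_i,\var\eta_j)=(1,\,1,\,4v,\,4v)\quad\mbox{and}\quad(2,\,1/2,\,v,\,19v/4).
\]
In both cases $(y_i(t),y_j(t))$ is an i.i.d.\ centered Gaussian sequence with variances $5v$ and covariance $v$. Hence $(\hat a_i(t),\hat a_j(t))$ has the same law in both. Calibration would require $\hat a_i/\hat a_j\to1$ in probability in the first case and $\hat a_i/\hat a_j\to1/4$ in the second. So (a) fails again.

\emph{(b) implies (c).} Fix a link, and let $\zeta_l$ be the instrument of Lemma~\ref{l:iv} for entry $l$ under the stationary law. Given the signal, the expectations of $F_h(t)$ and $U(t)F_h(t)$ are fixed integrable functions of $x(t),\dots,x(t-d)$. By the ergodic theorem, for almost every path, (\ref{M}) holds for all $N$ with a finite $M$, and
\[
\bar S_l(U)\to p^4E\{U\zeta_l\}=p^4E\{X\zeta_l\}\qquad\mbox{for every }l .
\]
It suffices to find, on each link, one $l$ with $E\{X\zeta_l\}\ne0$. Then (\ref{kappa}) holds for all large $N$, and (c) follows from Theorem~\ref{t:epoch} as in the proof of Theorem~\ref{t:main}. Under (b), one of the following three cases occurs.

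1) \emph{The law of $x(t)$ is not Gaussian.} Lemma~\ref{l:iv}(b) applies.

2) \emph{The law of $x(t)$ is Gaussian, but the sequence is not i.i.d.} For some $d\ge1$, $X(t)$ is not independent of $(X(t-1),\dots,X(t-d))$. Let $\Phi(\omega,w)$, $w=(\omega_1,\dots,\omega_d)$, be their joint characteristic function, and let $\varphi_e$ be that of $e$. For (\ref{second}) with $\omega_0=0$,
\begin{align*}
E\{X\zeta\}&=E\{XAB'\}E\{A\}-E\{XA\}E\{AB'\}\\
&=-\iota\,\varphi_e(\omega)^2\prod_{q=1}^d\varphi_e(\omega_q)\,\big[\Phi(\omega,0)\,\partial_\omega\Phi(\omega,w)-\Phi(\omega,w)\,\partial_\omega\Phi(\omega,0)\big].
\end{align*}
Suppose this vanishes at all rational points. By continuity, $\partial_\omega[\Phi(\omega,w)/\Phi(\omega,0)]=0$ near the origin, so $\Phi(\omega,w)=\Phi(\omega,0)\Phi(0,w)$ there. Every coordinate is Gaussian, so H\"older's inequality shows that all joint exponential moments are finite and $\Phi$ is entire. The factorization then holds everywhere, contradicting the choice of $d$.

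3) \emph{No node has exactly one ancestor.} Then $Z_0$ originates from a sensor $k\notin\{i,j\}$, and $E\{Z_0(t)\mid x\}=p'(\alpha_kx(t)+\beta_k)$, where $p'>0$ is the probability that it gets through. Take $\omega=0$ and $d=0$ in (\ref{second}). Then $E\{X\zeta\}=E\{(X-E\{X\})e^{\iota\omega_0Z_0}\}$. Its derivative at $\omega_0=0$ is $\iota p'\alpha_i\alpha_k\var\{x(t)\}\ne0$, so it is nonzero for some rational $\omega_0$. \QED

\medskip
\textbf{Remark 2} The extended algorithm does not need to know which case occurs, nor the lag in case 2). It is suggested in \cite{ssj} that a white signal makes knowledge of the noise variances necessary. By Theorem~\ref{t:iff}, a nonconstant i.i.d.\ signal with finite variance requires additional knowledge only if it is Gaussian and some node has exactly one ancestor. In particular, a strongly connected network with $n\ge3$ can be calibrated from every nonconstant stationary ergodic signal with finite variance.

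\section{Macro Calibration with Reference Sensors}

Let the sensors in a nonempty set $\mathcal N^f$ keep arbitrary fixed parameters $\theta_k^0$. We delete the links entering $\mathcal N^f$, while its nodes continue to broadcast as before. Let $\Gamma^f$ be the submatrix of $\Gamma$ with rows and columns outside $\mathcal N^f$. Let $\tilde\Gamma^f$ have the same rows and the columns in $\mathcal N^f$. The vector $\tilde\rho^f$ stacks the fixed characteristics $\rho_k^0$, $k\in\mathcal N^f$.

\begin{theorem}\label{t:fixed}
Let B1)--B3) and either B5) or B5') hold. Suppose each node outside $\mathcal N^f$ is reachable from at least one node of $\mathcal N^f$. Then conclusions (i)--(iii) of Theorem~\ref{t:main} hold, and the remaining sensors have the stacked limit
\begin{equation}\label{pin}
-\big((\Gamma^f)^{-1}\tilde\Gamma^f\otimes I_2\big)\tilde\rho^f .
\end{equation}
\end{theorem}
{\bf Proof:} For $k\in\mathcal N^f$, (\ref{rec}) gives $\psi_k(s)=0$ for $s\ge1$, so (\ref{out}) returns $\theta_k^0$ for large $N$. The proofs of Theorems~\ref{t:main} and \ref{t:random} use neither B4) nor the value of $\theta^0$. It remains to identify $\rho^*$.

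The nodes of $\mathcal N^f$ are absorbing states of the Markov chain $W$, so $\rho_k^*=\rho_k^0$ for these nodes. By the reachability assumption all other states are transient. Hence $I+\Gamma^f$ has spectral radius less than one, and $\Gamma^f$ is invertible. Since $\Gamma\Pi=0$, we have $(\Gamma\otimes I_2)\rho^*=0$. The rows of this identity outside $\mathcal N^f$ give (\ref{pin}). \QED

\medskip
The point (\ref{pin}) is the limit found in Theorem 7 of \cite{ssj} for the noiseless network. Here it is reached regardless of the outage probabilities.

\section{Examples}

\emph{A white binary signal.} Let $x(t)=\pm1$ be independent fair signs. Condition (\ref{corr}) fails at every lag, while Theorem~\ref{t:random} applies. In (\ref{mu}) below, $\mu(s)=\beta_i+\iota\alpha_i\tan(\alpha_is)$. With $a=\alpha_i\omega$ and $b=\alpha_j\omega'$, this gives
\[
|E\{U\zeta\}|=|\alpha_i\sin a\,\sin b\,\sin(a+b)|\;|\varphi_e(\omega)\varphi_{e'}(\omega')|^2,
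\]
where $\varphi_e$ and $\varphi_{e'}$ are the characteristic functions of the noises. For Gaussian noises and gains in $(0,2]$, the single quadruple $\omega=\omega'=1/2$ is therefore informative on every link.

\emph{A nonstationary signal.} Let $x(t)=1$ when $\lfloor\log_2t\rfloor$ is even, and $x(t)=0$ otherwise. This signal is constant over ever longer intervals, and its time average does not converge. The limit points of that average fill $[1/3,2/3]$, so the lower limit in (\ref{pe}) is $2/9$ and Theorem~\ref{t:main} applies.

\emph{The role of the graph.} Let the signal be i.i.d.\ Gaussian with positive variance. No algorithm calibrates the chain $1\to2\to3$, because node 2 has exactly one ancestor. After adding the link $3\to2$, nodes 2 and 3 each have two ancestors. The extended algorithm then calibrates both of them to sensor 1.

\section{Conclusion}

With independent finite-variance noises and i.i.d.\ outages, distributed blind calibration needs neither a correlated signal nor known noise variances. On a digraph with a spanning tree, every bounded signal with nonvanishing empirical variance gives convergence to a prescribed weighted average, with mean square error $O(1/t)$. Among nonconstant stationary ergodic signals with finite variance, the only obstruction is an i.i.d.\ Gaussian signal combined with a node that has exactly one ancestor.

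The constants have not been optimized and may be large, and no numerical study is reported. We do not know whether the same guarantees are possible with a fixed amount of memory, with asynchronous clocks, or when only corrected outputs are broadcast.

\begin{thebibliography}{99}
\bibitem{ssj} M.~S. Stankovi\'c, S.~S. Stankovi\'c and K.~H. Johansson, ``Distributed blind calibration via output synchronization in lossy sensor networks,'' arXiv:1307.6982, 2013. Theorem and assumption numbers refer to this version.
\bibitem{async} M.~S. Stankovi\'c, S.~S. Stankovi\'c and K.~H. Johansson, ``Asynchronous distributed blind calibration of sensor networks under noisy measurements,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~1, 2018.
\bibitem{survey} M.~S. Stankovi\'c, S.~S. Stankovi\'c, K.~H. Johansson, M.~Beko and L.~M. Camarinha-Matos, ``On consensus-based distributed blind calibration of sensor networks,'' \emph{Sensors}, vol.~18, 4027, 2018.
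\bibitem{bn} L.~Balzano and R.~Nowak, ``Blind calibration of sensor networks,'' \emph{Proc. IPSN}, pp.~79--88, 2007.
\bibitem{bmep} V.~Bychkovskiy, S.~Megerian, D.~Estrin and M.~Potkonjak, ``A collaborative approach to in-place sensor calibration,'' \emph{Proc. IPSN}, pp.~301--316, 2003.
\bibitem{rajan} R.~T. Rajan et al., ``Reference-free calibration in sensor networks,'' arXiv:1805.11999, 2018.
\bibitem{rei} O.~Reiers{\o}l, ``Identifiability of a linear relation between variables which are subject to error,'' \emph{Econometrica}, vol.~18, pp.~375--389, 1950.
\bibitem{geary} R.~C. Geary, ``Inherent relations between random variables,'' \emph{Proc. Roy. Irish Acad. A}, vol.~47, 1942.
\bibitem{spieg} C.~Spiegelman, ``On estimating the slope of a straight line when both variables are subject to error,'' \emph{Ann. Statist.}, vol.~7, pp.~201--206, 1979.
\bibitem{br} P.~J. Bickel and Y.~Ritov, ``Efficient estimation in the errors in variables model,'' \emph{Ann. Statist.}, vol.~15, 1987.
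\bibitem{bm} D.~Ben-Moshe, ``Identification of linear regressions with errors in all variables,'' \emph{Econometric Theory}, published online 2020; arXiv:1404.1473.
\bibitem{stof} A.~Stoffelen, ``Toward the true near-surface wind speed: error modeling and calibration using triple collocation,'' \emph{J. Geophys. Res.}, vol.~103, 1998.
\bibitem{bcl} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{km} S.~Kar and J.~M.~F. Moura, ``Distributed consensus algorithms in sensor networks: link failures and channel noise,'' arXiv:0711.3915, 2007.
\bibitem{rw} R.~Rajagopal and M.~J. Wainwright, ``Network-based consensus averaging with general noisy channels,'' arXiv:0805.0438, 2008.
\bibitem{dcl} Y.~Deng, Z.~Chen and E.~G. Larsson, ``Non-coherent over-the-air distributed consensus: algorithm design and power control optimization,'' arXiv:2611.03378, 2026.
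\bibitem{lfxz} T.~Li, M.~Fu, L.~Xie and J.-F. Zhang, ``Distributed consensus with limited communication data rate,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
\bibitem{ros} H.~P. Rosenthal, ``On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, 1970.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{l:iv}}

(a) The signs alternate, so $E\{\zeta\}=0$. Write $A=A_0e^{\iota\omega e}$ with $A_0=e^{\iota\omega X}$, and $F_1=AB_1$, where $B_1$ is $B$ or $B'$. The pair $(A_0,B_1)$ is independent of $e$, so
\[
E\{eF_1\}E\{F_2\}=E\{e\,e^{\iota\omega e}\}E\{e^{\iota\omega e}\}E\{A_0B_1\}E\{A_0\}=E\{eF_2\}E\{F_1\}.
\]
Thus the first two terms of $E\{e\zeta\}$ cancel. The other two vanish, since $F_3$ and $F_4$ are independent of $e$.

For the first kind, the same computation with $A$ and $B$ exchanged shows that terms 1 and 4 of $E\{e'\zeta\}$ cancel, while terms 2 and 3 vanish. For the second kind, all the $F_h$ are independent of $e'$. Hence $E\{\zeta\}=E\{e\zeta\}=E\{e'\zeta\}=0$, and (a) follows from (\ref{eiv}).

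(b) Let $\varphi$ be the characteristic function of $X$. Near zero, the function $\mu(s)=E\{Xe^{\iota sX}\}/\varphi(s)=-\iota\varphi'(s)/\varphi(s)$ is continuously differentiable. For small $\omega,\omega'$, all the $E\{F_h\}$ are nonzero. The noise factors cancel in each ratio $E\{XF_h\}/E\{F_h\}$, so
\begin{equation}\label{mu}
\frac{E\{U\zeta\}}{\prod_hE\{F_h\}}=\mu(\omega+r\omega')-\mu(\omega)+\mu(0)-\mu(r\omega').
\end{equation}
If this vanishes for all small rational $\omega,\omega'$, it vanishes for all small real ones. Differentiating in $\omega'$ at zero gives $\mu'(\omega)=\mu'(0)$, since $r\ne0$. Thus $(\log\varphi)''=-\var\{X\}$ near zero, and $\varphi$ agrees there with a Gaussian characteristic function. Then $X$ has all the moments of that Gaussian law, and these moments determine the law. So $X$ is Gaussian.

\subsection{Proof of Lemma \ref{l:compact}}

Fix a link. For an entry $l$ of the first kind, let $\sigma_l(\nu)$ be the value of $E\{U\zeta\}$ when the signal has law $\nu$ and is independent of the noises. It is a polynomial, with continuous coefficients, in values of the characteristic function $\varphi_\nu$ and its derivative at the points $0$, $\alpha_i\omega$, $\alpha_j\omega'$ and $\alpha_i\omega+\alpha_j\omega'$.

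On $\mathcal P_M$, the functions $\varphi_\nu$ and $\varphi_\nu'$ are uniformly Lipschitz. At each fixed argument they are continuous in $\nu$, because $|x|$ is uniformly integrable. Hence $\sigma_l$ is jointly continuous in $\nu$ and the sensor parameters.

By Lemma~\ref{l:iv}(b), the open sets $\{\sigma_l\ne0\}$ cover the product of $\mathcal K$ with any compact set of parameters having nonzero gains. A finite subcover yields $l_0$ and $\kappa'>0$ such that $\max_{l\le l_0}2^{-l}|\sigma_l|\ge\kappa'$ on this product, the maximum being over entries of the first kind.

Let $N\ge t_{l_0}$ and $l\le l_0$. By (\ref{M}), the omitted times $t\le t_l$ contribute $O(t_l/N)$ to each expected average. Therefore $\bar S_l(U)=p^4\sigma_l(\nu_N)+O(t_l/N)$, and $\|\bar S(U)\|\ge p^4\kappa'/2$ for large $N$. Taking the minimum over the links completes the proof.

\subsection{Proof of Lemma \ref{l:link}}

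Fix a link. We first show that
\begin{equation}\label{ident}
\bar S(V)=r\bar S(U).
\end{equation}
Entries with $t_l\ge N$ are zero. For $t_l<N$, let $\tau$ be uniform on the integers in $(t_l,N]$ and independent of everything else. The indicator $u(t)$ is independent of $U(t)$, $V(t)$ and the quadruple at time $t$. Hence, for $Y\in\{1,U,V\}$,
\[
E\{\av{YF_h}_l\}=p(1-t_l/N)E\{Y(\tau)F_h(\tau)\}.
\]
Let $Z(t)$ collect the readings that enter $B'(t)$, if any. For each $t$, the variables $Z(t)$, $e(t)$ and $e'(t)$ are independent, and the laws of the last two do not depend on $t$. Thus $(X(\tau),Z(\tau))$, $e(\tau)$ and $e'(\tau)$ are independent. Lemma~\ref{l:iv}(a) now gives (\ref{ident}).

Next we bound the error of one average. Let $Y\in\{1,U,V\}$, and let $F$ be a member of the $l$-th quadruple, with $F=1$ if $l=0$. By (\ref{M}), $\sum_{t\le N'}E\{Y(t)^2\}\le CN'$ for all $N'\le N$. Since $|Y(t)-Y^\circ(t)|\le Y(t)^2/\sqrt t$, summation over dyadic blocks gives
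\[
|E\{\av{Y^\circ F}_l\}-E\{\av{YF}_l\}|\le\frac1N\sum_{t\le N}\frac{E\{Y(t)^2\}}{\sqrt t}\le CN^{-1/2}.
\]
The summand $R_t=u(t)Y^\circ(t)F(t)$ depends only on noises and outages at times in $[t-l,t+1]$. The summands in each residue class modulo $l+2$ are therefore independent. Rosenthal's inequality \cite{ros} states that independent centered variables $\tilde R_t$ satisfy
\[
E\Big\{\Big|\sum\tilde R_t\Big|^8\Big\}\le C\Big(\sum E\{|\tilde R_t|^2\}\Big)^4+C\sum E\{|\tilde R_t|^8\}.
\]
Here $|R_t|\le\sqrt N$ and $\sum E\{|R_t|^2\}\le CN$, so for $\tilde R_t=R_t-E\{R_t\}$ the right side is at most $CN^4$. Adding the classes and the bias,
\begin{equation}\label{ave}
\|\av{Y^\circ F}_l-E\{\av{YF}_l\}\|_8\le C(l+2)N^{-1/2}.
\end{equation}
We have $1^\circ=1$, $|\av F_l|\le1$ and $|E\{\av{YF}_l\}|\le C$. Replacing the factors in (\ref{S}) one at a time, starting with $\av{Y^\circ F_h}_l$, we obtain $\|S_l(Y)-\bar S_l(Y)\|_8\le C(l+2)N^{-1/2}$ for $Y=U,V$.

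Let $\Delta$ be the sum, over all links, of
\[
\sum_{Y\in\{U,V\}}\|S(Y)-\bar S(Y)\|+\sum_{Y\in\{1,U,V\}}|\av{Y^\circ}_0-E\{\av Y_0\}|.
\]
Since $\sum_l2^{-l}(l+2)<\infty$, we get $\|\Delta\|_8\le CN^{-1/2}$.

Suppose $\Delta\le N^{-1/4}$, with $N$ large. Then $\|S(U)\|\ge\kappa/2$ and $\av1_0\ge p/2$. By (\ref{rhat}) and (\ref{ident}),
\[
|\hat r-r|\le\frac{\|S(V)-rS(U)\|}{\|S(U)\|}\le\frac{2(1+|r|)\Delta}{\kappa}.
\]
Moreover,
\[
(\hat c-c)\av1_0=\big[\av{V^\circ}_0-r\av{U^\circ}_0-c\av1_0\big]-(\hat r-r)\av{U^\circ}_0 .
\]
The bracket is at most $C\Delta$ in modulus, because $E\{\av V_0-r\av U_0-c\av1_0\}=0$. Also $|\av{U^\circ}_0|\le C$. Hence $|\hat c-c|\le C\Delta$.

\subsection{Proof of Lemma \ref{l:net}}

Put $\chi(s)=\tilde WD(s-1)+\varepsilon(s)$ and $H=\sum_{s=1}^{2m}s\|\chi(s)\|$. For $s\ge1$,
\begin{equation}\label{sol}
D(s)=(\mathbf W^s-\mathbf W^{s-1})\rho^0+\sum_{\tau=1}^s\mathbf W^{s-\tau}\chi(\tau).
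\end{equation}
By (\ref{mix}), $\|D(s)\|\le C(\lambda^s+H)$ for $0\le s\le2m$. Inserting this bound into the definition of $H$ gives
\[
H\le C\|\tilde W\|\sum_{s=1}^{2m}s(\lambda^{s-1}+H)+Q\le C_1Q+C_1m^2\|\tilde W\|H .
\]
With $\epsilon_0=1/(2C_1)$ we obtain $H\le2C_1Q$, which proves the first bound.

Let $z_s=1$ for $s\le m$ and $z_s=-1$ for $m<s\le2m$. By (\ref{sol}),
\[
\rho^0+\sum_{s=1}^{2m}z_sD(s)=(2\mathbf W^m-\mathbf W^{2m})\rho^0+\sum_{\tau=1}^{2m}\Big(\sum_{s=\tau}^{2m}z_s\mathbf W^{s-\tau}\Big)\chi(\tau).
\]
The first term is within $C\lambda^m$ of $\rho^*$. By (\ref{mix}), the inner sum differs from $(\sum_{s\ge\tau}z_s)\,\Pi\otimes I_2$ by at most $C$ in norm. The $z_s$ sum to zero, so
\[
\Big|\sum_{s\ge\tau}z_s\Big|=\Big|\sum_{s<\tau}z_s\Big|\le\tau-1 .
\]
The inner sum therefore has norm at most $C\tau$. The second term is thus at most $CH\le CQ$, which proves the second bound.

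\end{document}
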